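# A cubic lower bound for Chubanov's Basic Procedure under every admissible choice of index sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every large $n$ we construct feasible systems $Ax=0$, $x>0$ in $n$ variables that admit no cut $x_k\le\frac12$ and leave Roos's version of Chubanov's Basic Procedure no freedom. Started at the uniform vector, with its usual exact line search, the procedure has exactly one admissible index set in each of $\Omega(n^3)$ iterations. Hence no rule for choosing among admissible index sets, and no test for such cuts, lowers the order of Chubanov's bound $4n^3$.

**Keywords:** linear homogeneous systems, Basic Procedure, lower bound, chip-firing

**Contents**

1. Introduction
2. Preliminaries
3. A long walk with orthogonal steps
4. Removing the ties
5. Building the projection matrix
6. The lower bound
7. Concluding remarks

## 1 Introduction

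Chubanov's method [3] decides in polynomial time whether the system

$$Ax=0,\quad x>0 \tag{1}$$

is solvable, where $A$ is an $m\times n$ matrix of rank $m<n$. Its inner loop, the Basic Procedure (BP), maintains a vector $y$ in the unit simplex and its orthogonal projection $z=P_Ay$ onto the null space of $A$. The BP ends when $z>0$, when $z=0$, or when it has found a *cut*. A cut is an inequality $x_k\le\frac12$ that holds for all solutions of

$$Ax=0,\quad x\in(0,1]^n. \tag{2}$$

Chubanov proved that this takes at most $4n^3$ iterations.

Roos [8] changed the BP in two places. First, he derived sharper cuts from $y$. Second, he allowed a step towards the average of the unit vectors $e_k$, $k\in K$, for any nonempty index set with

$$\sum_{k\in K}z_k\le0. \tag{3}$$

We call such a set *admissible*. It may contain indices of positive entries of $z$. The step increases $1/\|z\|^2$ by at least $|K|$ [8, Lemma 4.1], and on random problems the gain is large. Roos asked whether this lemma leads to a better iteration bound [8, Section 7]. He also left open whether there are worst-case examples with $|K|=1$ throughout [8, Section 6].

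For the sharper cuts, Theorem 4.4 of [8] states the bound $(n-1)(4n-3)$. The later paper [9] claims only a factor 5 over Chubanov's bound. Peña and Soheili [7] obtain $O(n^3)$ for three related procedures. Smoothing and Mirror-Prox techniques give $O(n^{3/2})$ iterations of a different kind, each with a full multiplication by $P_A$ [7, 10]. All these are upper bounds. We know of no published lower bound of order $n^3$, even for a single rule for choosing $K$.

We prove such a bound for all rules at once. Fix $\sigma\in[\frac12,1)$, let $n$ be large, and start the BP at the uniform vector, as in [8]. We obtain feasible systems for which no inequality $x_k\le\sigma$ is valid on (2), of two kinds.

- On an open set of matrices, which includes integer matrices, only one set $K$ is admissible in each of the first $c_\sigma n^3$ iterations, and it is a singleton (Theorem 6.2).
- For a suitable real matrix, the run remains unique even if the unit vectors may be averaged with arbitrary nonnegative weights, subject to the weighted form of (3) (Theorem 6.1).

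Here $c_\sigma>0$ depends only on $\sigma$. Since there is nothing to choose, the bound applies also to randomized rules and to rules with unlimited computing power. This answers both questions of Roos and disproves Theorem 4.4 of [8]. We keep the step length of [3, 8] throughout; Section 7 explains why this matters.

The BP is a form of Von Neumann's algorithm [4], but the familiar slow examples for such algorithms do not suffice. In zigzagging among a few points, as in [2], some entry of $y$ stays large, and then a cut appears after $O(n)$ iterations. The classical perceptron example with mutually orthogonal points (see [6]) spends one dimension per step. We retain from it the idea that each step is orthogonal to the current iterate. To reuse the same $O(n)$ directions we take the moves of chip-firing on a line, which can last for a cubic number of steps [1]. Galashin, Hopkins, McConville and Postnikov [5] describe these moves as the addition of a vector orthogonal to the current state. Chip-firing normally offers many moves at a time. Our work consists in leaving only one, and in realizing the resulting process by a projection matrix with the prescribed starting point and without cuts.

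Section 2 gives a geometric description of the BP. Section 3 constructs a long walk with orthogonal steps, and Section 4 perturbs it so that every step is forced. Section 5 supplies the remaining variables of the system. The theorems are proved in Section 6, and Section 7 discusses their scope.

## 2 Preliminaries

We write $e$ for an all-one vector and $e_k$ for a unit vector, with $e_0=0$. The Euclidean norm is $\|\cdot\|$. The maximum norm of a vector, and the largest absolute row sum of a matrix, are denoted by $\|\cdot\|_\infty$. For an index set $K$ we put $e_K=\frac1{|K|}\sum_{k\in K}e_k$.

**Algorithm 1:** the Basic Procedure of [8], with the uniform start

1. Put $y=e/n$ and $z=P_Ay$.
2. Stop if $z>0$, if $z=0$, or if the cut test succeeds.
3. Choose an admissible set $K$, and put $\hat y=e_K$ and $p=P_A\hat y$.
4. Put $\alpha=p^T(p-z)/\|z-p\|^2$.
5. Replace $y$ by $\alpha y+(1-\alpha)\hat y$ and $z$ by $\alpha z+(1-\alpha)p$, and go to 2.

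In the *weighted* BP, line 3 may choose any $\hat y\ge0$ with $e^T\hat y=1$ and $z^T\hat y\le0$.

With $v=y-z$, the tests of Chubanov and Roos rest on the respective inequalities

$$x_k\le\frac{\sqrt n\,\|z\|}{y_k},\qquad x_k\le\sum_{i=1}^n\max\left(0,\frac{-v_i}{v_k}\right). \tag{4}$$

These hold for all solutions of (2) when the denominators are nonzero. The test succeeds if the right-hand side is at most $\frac12$ for some $k$. More generally, a *cut test of level $\sigma$* is any test that succeeds only if some inequality $x_k\le\sigma$ holds for all solutions of (2).

We call $A$ *$\sigma$-cut-free* if for every $k$ problem (2) has a solution with $x_k>\sigma$. In that case (1) is feasible, and no test of level $\sigma$ ever succeeds.

**Example 2.1** *The quadratic bound in [8] is derived from Lemma 4.3 there. That lemma asserts that $1/\|z\|^2\le(n-1)(4n-3)$ if $v\ne0$ and all bounds of the second kind in (4) are at least $\frac12$. For even $n$, let $y$ and $v$ be constant on each half of the indices, with*

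$$y=\frac2n\,(1,\dots,1,0,\dots,0)^T,\qquad v=\frac{2n}{n^2+1}\left(1,\dots,1,-\tfrac1n,\dots,-\tfrac1n\right)^T.$$

*Then $z=y-v$ is orthogonal to $v$ and the hypothesis holds, but $1/\|z\|^2=n(n^2+1)/2$. So the lemma fails already for $n=6$.*

In view of [9] we claim no novelty for this failure. It concerns a single vector $y$ and does not tell how many iterations the BP needs.

We shall describe $A$ through its null space. A *frame* is an $n\times N$ matrix $X$, with $N<n$, such that $X^TX=\lambda I$ for some $\lambda>0$. We regard its rows as points $r_1,\dots,r_n\in\mathbf R^N$. Let $A$ be an $(n-N)\times n$ matrix whose null space is the column space of $X$. Then $P_A=XX^T/\lambda$, and with $\zeta=X^Ty$ we have

$$z_k=\frac{r_k^T\zeta}{\lambda},\qquad \|z\|^2=\frac{\|\zeta\|^2}{\lambda}. \tag{5}$$

Initially $\zeta$ is the *centroid* $X^Te/n$ of the rows. The value of $\alpha$ in line 4 minimizes the norm of the new $z$. Thus a step with $K=\{k\}$ replaces $\zeta$ by the point nearest to the origin on the line through $\zeta$ and $r_k$.

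For $w\ne0$ put $w^*=w/\|w\|^2$. This inversion turns certain steps of the BP into additions.

**Lemma 2.2** *Let $w$ and $u$ be nonzero and orthogonal. Then $(w+u)^*$ is the point nearest to the origin on the line through $w^*$ and $u^*$.*

**Proof:** We have $(w+u)^*=\alpha w^*+(1-\alpha)u^*$ for $\alpha=\|w\|^2/(\|w\|^2+\|u\|^2)$. Moreover, $(w+u)^T(w^*-u^*)=1-1=0$. $\square$

## 3 A long walk with orthogonal steps

Fix integers $q\ge3$ and $\kappa\ge1$. We use $5q-1$ *labels*,

$$\mathsf a_k\ \ (1\le k<q),\qquad \mathsf b_i,\ \mathsf s_i,\ \mathsf c_i,\ \mathsf d_i\ \ (1\le i\le q).$$

They will become the indices selected by the BP. For $1\le j\le i\le q$, *round* $(i,j)$ is the sequence

$$\mathsf b_i,\ \mathsf s_i,\ \mathsf a_{i-1},\ \mathsf a_{i-2},\dots,\ \mathsf a_j,\ \mathsf c_j,$$

which has no label $\mathsf a$ if $j=i$. *Stage* $i$ consists of the rounds $(i,1),\dots,(i,i)$, followed by $\mathsf d_i$. The *schedule* $\ell_0,\dots,\ell_{H-1}$ consists of the stages $1,\dots,q$. Its length is

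$$H=\frac{q^3-q}{6}+\frac{3q(q+1)}2+q\ \ge\ \frac{q^3}6. \tag{6}$$

*Time* $t$, for $0\le t<H$, is the moment just before $\ell_t$ is executed. For $0\le j<i$, *pause* $(i,j)$ is the time at which round $(i,j+1)$ begins. Pause $(i,i)$ is the time just before $\mathsf d_i$.

A *model* of the schedule consists of an initial vector $w(0)$ and, for each label $\ell$, a vector $u(\ell)$ and a number $o(\ell)$, its *offset*. Its *states* and *values* are defined by

$$w(t+1)=w(t)+u(\ell_t),\qquad \operatorname{val}(t,\ell)=o(\ell)+u(\ell)^Tw(t).$$

The model is *exact* if $\operatorname{val}(t,\ell_t)=0$ at all times. We need three models, distinguished by the subscripts 0, 1 and 2.

All three lie in $\mathbf R^N$, where $N=16q$. Put

$$\mu=\frac1q\sum_{k=q+1}^{2q}e_k,$$

so that $e^T\mu=1$ and $\|\mu\|^2=1/q$. Divide the last $14q$ coordinates into pairs $\{k,k'\}$, and call the $7q$ vectors $(e_k-e_{k'})/\sqrt2$ *spare*. They are orthonormal, and orthogonal to $e,\mu,e_1,\dots,e_q$.

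For model 0 take $2q$ spare vectors $f_1,\dots,f_q,g_1,\dots,g_q$, and put $f_0=0$. For $h,\psi,\phi\in\mathbf R^q$ and $\beta\in\mathbf R$ define

$$W(h,\psi,\phi,\beta)=\kappa e+\sum_{k=1}^q\left[\left(1+\tfrac1q+h_k\right)e_k+\psi_kg_k+\sqrt\kappa\,\phi_kf_k\right]+\beta\mu .$$

The initial vector is $w_0(0)=W(0,e,e,1)$, all offsets are zero, and the vectors $u_0(\ell)$ are given in Table 1. By convention $\phi_0=0$.

Table 1: The vectors of model 0.

| $\ell$ | $u_0(\ell)$ | $u_0(\ell)^TW(h,\psi,\phi,\beta)$ | $u_0(\ell)^Tu_0(\ell)$ |
|---|---|---|---|
| $\mathsf a_k$ | $e_k-e_{k+1}$ | $h_k-h_{k+1}$ | $2$ |
| $\mathsf b_i$ | $e_i-g_i-\mu$ | $h_i+1-\psi_i+(1-\beta)/q$ | $2+1/q$ |
| $\mathsf s_i$ | $g_i$ | $\psi_i$ | $1$ |
| $\mathsf c_j$ | $\sqrt\kappa\,(f_{j-1}-f_j)+\mu$ | $\kappa(1+\phi_{j-1}-\phi_j)+\beta/q$ | $\kappa+1/q$ if $j=1$, otherwise $2\kappa+1/q$ |
| $\mathsf d_i$ | $\sqrt\kappa\,f_i$ | $\kappa\phi_i$ | $\kappa$ |

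One may picture $h$ as a staircase. In round $(i,j)$ a unit is placed on column $i$ and carried up to column $j$, while $\phi$ records which round was completed last. Let $h^{ij}\in\mathbf R^q$ have the entries

$$h^{ij}_k=\begin{cases}i-k+1,&k\le j,\\ \max(i-k,0),&k>j.\end{cases}$$

**Lemma 3.1** *At pause $(i,j)$ the state of model 0 is $W(h^{ij},e,e-e_j,1)$. At every time the state is $W(h,\psi,\phi,\beta)$ with*

$$h_1\ge\dots\ge h_q\ge0,\qquad \psi,\phi\in\{0,1\}^q,\qquad\beta\in\{0,1\}. \tag{7}$$

*The model is exact, and all its values are nonnegative.*

**Proof:** The first statement holds at pause $(1,0)$. Assume it at pause $(i,j-1)$, where $j\le i$, and put $h'=h^{i,j-1}$ and $\phi'=e-e_{j-1}$. Adding the vectors of round $(i,j)$ one at a time gives the following states.

| next label | state | reason why its value is zero |
|---|---|---|
| $\mathsf b_i$ | $W(h',e,\phi',1)$ | $h'_i=0$ |
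| $\mathsf s_i$ | $W(h'+e_i,e-e_i,\phi',0)$ | $\psi_i=0$ |
| $\mathsf a_{k-1}$, for $k=i,\dots,j+1$ | $W(h'+e_k,e,\phi',0)$ | $h'_{k-1}=h'_k+1$ |
| $\mathsf c_j$ | $W(h'+e_j,e,\phi',0)$ | $\phi'_{j-1}=0$, $\phi'_j=1$ |

After $\mathsf c_j$ the state is $W(h^{ij},e,e-e_j,1)$, as claimed. At pause $(i,i)$ we have $\phi_i=0$, so $\mathsf d_i$ has value zero. Its execution restores $\phi=e$, and $h^{ii}=h^{i+1,0}$. This completes the induction and proves exactness.

The vector $h'$ is nonnegative and nonincreasing, and $h'_{k-1}\ge h'_k+1$ for $2\le k\le i$. Hence all the above states satisfy (7). By Table 1, (7) makes every value nonnegative. $\square$

## 4 Removing the ties

In model 0 many labels other than $\ell_t$ have value zero at time $t$. The BP could select those too. Models 1 and 2 separate $\ell_t$ from all of them. They use $4q+3$ further spare vectors, which are available because $6q+3\le7q$.

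For model 1 take spare vectors $\xi_0,\dots,\xi_q,\chi_1,\dots,\chi_q$ as the vertices of a directed graph, with the arcs

$$\mathsf b_i:\xi_0\to\xi_i,\qquad \mathsf s_i:\xi_i\to\chi_i,\qquad \mathsf a_k:\chi_{k+1}\to\chi_k,\qquad \mathsf c_j:\chi_j\to\xi_0 .$$

For an arc $\ell$, let $u_1(\ell)$ be its head minus its tail, and let $o_1(\ell)=1$. The labels $\mathsf d_i$ have vector and offset zero. The initial vector is $\xi_0$.

Each round is a closed walk from $\xi_0$. So $w_1(t)$ is always a vertex, and it is the tail of $\ell_t$ whenever $\ell_t$ is an arc. An arc has value 0 if its tail is $w_1(t)$, and value 1 or 2 otherwise. Thus model 1 is exact and has nonnegative values.

For model 2 take spare vectors $\rho,\pi_1,\dots,\pi_{q+1},\delta_1,\dots,\delta_q$. The initial vector is $-q\pi_1$, and

$$\begin{aligned}
u_2(\mathsf b_i)&=\pi_i-\rho,& o_2(\mathsf b_i)&=q,\\
u_2(\mathsf c_j)&=2\rho,& o_2(\mathsf c_j)&=4-2j,\\
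u_2(\mathsf d_i)&=\delta_i-i\rho-q\pi_{i+1},\qquad& o_2(\mathsf d_i)&=i^2 .
\end{aligned}$$

The labels $\mathsf a_k$ and $\mathsf s_i$ have vector and offset zero.

**Lemma 4.1** *The triple $(\operatorname{val}_0(t,\ell),\operatorname{val}_1(t,\ell),\operatorname{val}_2(t,\ell))$ is zero if $\ell=\ell_t$. Otherwise it is nonzero, and its first nonzero entry is positive.*

**Proof:** During stage $i$ the state of model 2 has the following coefficients.

- The coefficient of $\rho$ is $j$ at pause $(i,j)$. It is $j-2$ between the executions of $\mathsf b_i$ and $\mathsf c_j$ in round $(i,j)$.
- The coefficient of $\pi_l$ is zero for $l>i$. For $l\le i$ it is $-q$ plus the number of executions of $\mathsf b_l$ so far, and hence at most zero.
- The coefficient of $\delta_l$ is 1 for $l<i$, and zero otherwise.

Just before their executions, $\mathsf b_i$ (at pause $(i,j)$), $\mathsf c_j$ and $\mathsf d_i$ therefore have the values

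$$q+(j-q)-j=0,\qquad 4-2j+2(j-2)=0,\qquad i^2-i\cdot i=0 .$$

So model 2 is exact, and the first statement follows.

Now let $\ell\ne\ell_t$. The first two entries of the triple are nonnegative. We assume that both vanish and show that the third is positive.

Suppose first that $\ell$ is an arc. Its tail is then $w_1(t)$. This vertex is not one of $\xi_1,\dots,\xi_q$, since each of these has only one outgoing arc.

Nor is it a vertex $\chi_k$. In round $(i,j)$ that vertex is visited when the state of model 0 is $W(h'+e_k,e,\phi',0)$, with $j\le k\le i$. Its outgoing arcs are $\mathsf c_k$ and, if $k\ge2$, $\mathsf a_{k-1}$. If $k>j$, then $\ell_t=\mathsf a_{k-1}$ and $\operatorname{val}_0(t,\mathsf c_k)=\kappa$. If $k=j\ge2$, then $\ell_t=\mathsf c_j$ and $\operatorname{val}_0(t,\mathsf a_{j-1})=1$. If $k=j=1$, the only outgoing arc is $\ell_t$.

Hence $w_1(t)=\xi_0$, so $t$ is a pause $(i,j)$ and $\ell=\mathsf b_l$ with $h^{ij}_l=0$. Either $l>i$, or $l=i$ and $j<i$. The latter means $\ell=\ell_t$. Thus $j\le i<l\le q$, and $\operatorname{val}_2(t,\ell)=q-j>0$.

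Finally suppose that $\ell=\mathsf d_l$ and that $t$ lies in stage $i$. Since $\phi_l=0$, the time $t$ is pause $(i,l)$ or lies in round $(i,l+1)$. If $l=i$, then $\ell=\ell_t$. So $l<i$. The coefficient of $\delta_l$ is then 1, that of $\rho$ is at most $l$, and that of $\pi_{l+1}$ is at most zero. This gives $\operatorname{val}_2(t,\ell)\ge l^2+1-l^2>0$. $\square$

We next combine the three models into one. Since (1) is homogeneous, the offsets have to be absorbed into the initial vector.

**Lemma 4.2** *For every sufficiently small $\varepsilon>0$ there is an exact model in $\mathbf R^N$ with zero offsets, vectors $u_\varepsilon(\ell)$ and states $w_\varepsilon(t)$, such that:*

*(i) $u_\varepsilon(\ell)^Tw_\varepsilon(t)>0$ whenever $\ell\ne\ell_t$;*

*(ii) $u_\varepsilon(\ell)\to u_0(\ell)$ and $w_\varepsilon(t)\to w_0(t)$ as $\varepsilon\to0$;*

*(iii) $w_\varepsilon(0)$ and the $5q-1$ vectors $u_\varepsilon(\ell)$ are linearly independent.*

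**Proof:** Let $0<\varepsilon<1$ and put $u_\varepsilon=u_0+\varepsilon^2u_1+\varepsilon^3u_2$. The three models lie in mutually orthogonal subspaces. We claim that for arbitrary numbers $\theta(\ell)$ the equations

$$u_\varepsilon(\ell)^T\Delta=\theta(\ell)\quad\text{for all labels }\ell \tag{8}$$

have a solution with $\|\Delta\|\le C\varepsilon^{-3}\bar\theta$. Here $\bar\theta=\max_\ell|\theta(\ell)|$, and $C$ depends only on $q$ and $\kappa$.

The vectors $u_0(\mathsf a_k)$, $u_0(\mathsf s_i)$ and $u_0(\mathsf c_j)$ are linearly independent, as their components along the $e_k$ ($k\le q$), $g_i$ and $f_j$ show. So a vector of norm $O(\bar\theta)$ in their span satisfies the equations for these labels.

Next add a multiple of each $\pi_i$, $i\le q$, to satisfy the equation for $\mathsf b_i$. Its coefficient is $O(\varepsilon^{-3}\bar\theta)$. The only other left-hand side that it changes is that of $\mathsf d_{i-1}$, by $O(\bar\theta)$. Finally add a multiple of each $\delta_i$, of the same order, to satisfy the equation for $\mathsf d_i$. This affects no other equation, and the claim follows.

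Take $\theta=\varepsilon^4o_1+\varepsilon^6o_2$, so that $\|\Delta\|=O(\varepsilon)$, and put

$$w_\varepsilon(t)=w_0(t)+\varepsilon^2w_1(t)+\varepsilon^3w_2(t)+\Delta .$$

Then $w_\varepsilon(t+1)=w_\varepsilon(t)+u_\varepsilon(\ell_t)$, statement (ii) holds, and

$$u_\varepsilon(\ell)^Tw_\varepsilon(t)=\operatorname{val}_0(t,\ell)+\varepsilon^4\operatorname{val}_1(t,\ell)+\varepsilon^6\operatorname{val}_2(t,\ell).$$

There are finitely many pairs $(t,\ell)$. Lemma 4.1 therefore gives exactness and, for small $\varepsilon$, statement (i).

Because (8) is solvable for every right-hand side, the vectors $u_\varepsilon(\ell)$ are linearly independent. The sum of the last $14q$ coordinates is zero for each of them, whereas it is $14q\kappa$ for $w_\varepsilon(0)$. This proves (iii). $\square$

## 5 Building the projection matrix

We now extend the points $u_0(\ell)^*$ to a frame with centroid $w_0(0)^*$. These $5q-1$ rows are called *active* and the added rows *passive*. The BP must never be able to select a passive row, and there may be only $O(q)$ of them.

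**Lemma 5.1** *Let $\sigma\in[\frac12,1)$. There are integers $\kappa$ and $\gamma$, depending only on $\sigma$, such that the following holds for all large $n$. With $q=\lfloor n/\gamma\rfloor$ and $N=16q$, there is an $n\times N$ frame $X$ such that:*

*(i) its active rows are the points $u_0(\ell)^*$, and its centroid is $w_0(0)^*$;*

*(ii) its passive rows affinely span $\mathbf R^N$;*

*(iii) $r^Tw_0(t)>0$ for every passive row $r$ and every time $t$;*

*(iv) for every $k\le n$ there is a vector $w$ with $Xw>0$ and $r_k^Tw>\sigma\|Xw\|_\infty$.*

**Proof:** In this proof the constants in $O(\cdot)$ are absolute, and $\kappa$ is sufficiently large. Put

$$\gamma=32\kappa^3+2\kappa^2+5,\qquad\eta=\kappa^{-1/8},$$

and let $n$ be so large that $q\ge\gamma+\kappa^2$.

*The first passive rows.* Take $\kappa^2$ copies of each of the points

$$\frac{e_k+e_{k+1}}{2\kappa}\quad(1\le k<q),\qquad \frac{e_i+g_i+\mu}{(2+1/q)\kappa}\quad(1\le i\le q), \tag{9}$$

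and $n-\gamma q+\kappa^2+1$ copies of $\mu/\kappa$. The last number is at most $q$. Let $F$ be the matrix formed by these rows and the active rows. It has $n-2\kappa^3N=O(\kappa^2q)$ rows.

The active part of $F$ has absolute row sums and column sums $O(1)$. For the columns in the support of $\mu$, this holds because they contain $2q$ nonzero entries of size $O(1/q)$. The passive part has absolute row sums $O(1/\kappa)$ and column sums $O(\kappa)$. Treating the two parts separately, we get

$$\|F^TF\|_\infty=O(1),\qquad\|F^Te\|_\infty=O(\kappa). \tag{10}$$

Call a symmetric matrix *split* if its first $q$ rows vanish off the diagonal. The only rows of $F$ that involve the first $q$ coordinates are those of $\mathsf a_k$, those of $\mathsf b_i$, and the points (9). Their contributions to $F^TF$ combine according to

$$(a-b)(a-b)^T+(a+b)(a+b)^T=2aa^T+2bb^T,$$

with $(a,b)=(e_k,e_{k+1})$ or $(e_i,g_i+\mu)$. Hence $F^TF$ is split.

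*The remaining passive rows.* Define the diagonal matrix $D$ by

$$De=\frac{n\,w_0(0)^*-F^Te}{2\kappa^2}.$$

Every entry of $w_0(0)$ is $\kappa+O(\sqrt\kappa)$. So every entry of $w_0(0)^*$ is $(1+O(\kappa^{-1/2}))/(\kappa N)$. Together with (10) and $n=2\kappa^3N(1+O(1/\kappa))$, this gives $\|D-I\|_\infty=O(\kappa^{-1/2})$. Consequently

$$(1+\eta^2)I-D^2-\frac{F^TF}{2\kappa}=\eta^2(I+E),$$

where $E$ is split and $\|E\|_\infty=O(\kappa^{-1/4})\le\frac12$. Define $Y=\eta(I+E)^{1/2}$ by the binomial series. Then $Y$ is split and nonsingular, and $\|Y\|_\infty\le2\eta$.

Let $X$ consist of $F$ and $\kappa^3$ copies of each of the blocks $(D+Y)/\kappa$ and $(D-Y)/\kappa$. It has $n$ rows, and

$$\begin{aligned}
X^TX&=F^TF+2\kappa(D^2+Y^2)=2\kappa(1+\eta^2)I,\\
X^Te&=F^Te+2\kappa^2De=n\,w_0(0)^* .
\end{aligned}$$

So $X$ is a frame satisfying (i). The rows of the nonsingular matrix $2Y/\kappa$ are differences of passive rows, which proves (ii).

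*Positivity.* Consider $w=W(h,\psi,\phi,\beta)$ with $h\ge-e$, $\psi,\phi\in[0,1]^q$ and $\beta\in[0,1]$. Its first $q$ entries are at least $\kappa$, and its other entries are $\kappa+O(\sqrt\kappa)$. The matrices $D\pm Y-I$ are split and have norm $\|D\pm Y-I\|_\infty=O(\eta)$. Therefore, however large the first $q$ entries of $w$ are,

$$((D\pm Y)w)_k=w_k\,(1+O(\eta))>0\qquad(1\le k\le N).$$

The inner products of $w$ with the passive rows of $F$ are

$$\frac{w_k+w_{k+1}}{2\kappa},\qquad\frac{w_i+\psi_i+\kappa+\beta/q}{(2+1/q)\kappa},\qquad1+\frac{\beta}{q\kappa},$$

which are positive too. By (7), this proves (iii). If in addition $h\le e$, the same formulas and $q\ge\kappa$ give

$$r^Tw=1+O(\eta)\quad\text{for every passive row }r. \tag{11}$$

*Absence of cuts.* Let $\mathcal W$ be the convex set of vectors $W(h,\psi,\phi,1)$ with

$$1\ge h_1\ge\dots\ge h_q,\qquad h\ge\psi-e,\qquad\psi,\phi\in[0,1]^q .$$

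On $\mathcal W$ we have (11), and Table 1 shows that $0\le r^Tw\le1$ for every active row $r$. Each active row attains a value of at least $1-1/q$ on $\mathcal W$:

- For $\mathsf a_k$, take $\psi=0$ and $\phi=e$, with $h_l=1$ for $l\le k$ and $h_l=-1$ for $l>k$.
- For $\mathsf b_i$, take $h=\phi=e$ and $\psi=0$.
- For $\mathsf s_i$ and $\mathsf d_i$, take $h=\psi=\phi=e$.
- For $\mathsf c_j$, take $h=\psi=e$ and $\phi=e-e_j$.

Thus for every row $r_k$, active or passive, some $w\in\mathcal W$ satisfies $r_k^Tw\ge(1-O(\eta))\|Xw\|_\infty$. For large $\kappa$ this exceeds $\sigma\|Xw\|_\infty$.

The point of $\mathcal W$ with $h_l=1-l/q$ and $\psi=\phi=e/2$ has a positive inner product with every row. Adding a small positive multiple of it to $w$ gives (iv). $\square$

The perturbation of Section 4 moves the active rows and the centroid. The passive rows can compensate for this.

**Lemma 5.2** *Let $X$ be as in Lemma 5.1. For all active rows and centroids in some open neighborhood of those of $X$, there is a frame with these active rows and this centroid. It depends continuously on these data and equals $X$ for the original data.*

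**Proof:** Let $n'$ be the number of passive rows and $\bar r$ their mean. Write the passive block as $e\bar r^T+Z$, where $Z^Te=0$. By Lemma 5.1(ii), $M=Z^TZ$ is positive definite.

We keep the constant $\lambda$ of the frame. The new data then prescribe $B^Te$ and $B^TB$ for the new passive block $B$. Write these requirements as

$$B^Te=n'\tilde r,\qquad B^TB=n'\tilde r\tilde r^T+\tilde M .$$

The vector $\tilde r$ and the symmetric matrix $\tilde M$ depend continuously on the data, and they equal $\bar r$ and $M$ for the original data. So $\tilde M$ is positive definite nearby, and

$$B=e\tilde r^T+ZM^{-1/2}\tilde M^{1/2}$$

has all the required properties. $\square$

## 6 The lower bound

**Theorem 6.1** *For every $\sigma\in[\frac12,1)$ there is a constant $c_\sigma>0$ with the following property. For every sufficiently large $n$ there are an integer $H\ge c_\sigma n^3$ and a real $\sigma$-cut-free matrix $A$, of full row rank and with $n$ columns, on which the weighted BP performs at least $H$ iterations from $y=e/n$. This holds for all permitted choices of $\hat y$ and every cut test of level $\sigma$. In each of the first $H$ iterations, $z$ has one zero entry and $n-1$ positive entries, so only one $\hat y$ is permitted.*

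**Proof:** Take $\kappa$, $\gamma$, $q$ and $X$ from Lemma 5.1, and let $H$ be the length of the schedule. Since $q\ge n/(2\gamma)$, inequality (6) gives $H\ge c_\sigma n^3$ with $c_\sigma=1/(48\gamma^3)$.

For small $\varepsilon$, Lemmas 4.2 and 5.2 provide a frame $X_\varepsilon$ with active rows $u_\varepsilon(\ell)^*$ and centroid $w_\varepsilon(0)^*$. Moreover, $X_\varepsilon\to X$ as $\varepsilon\to0$. Parts (iii) and (iv) of Lemma 5.1 involve finitely many strict inequalities. We fix $\varepsilon$ so small that they hold for $X_\varepsilon$ and $w_\varepsilon(t)$.

Let $A$ have full row rank, with the column space of $X_\varepsilon$ as its null space. Each vector $w$ from part (iv) yields a solution $X_\varepsilon w/\|X_\varepsilon w\|_\infty$ of (2) with $x_k>\sigma$. So $A$ is $\sigma$-cut-free, and the cut test never succeeds.

We show by induction that $\zeta=w_\varepsilon(t)^*$ after $t$ iterations, for $0\le t\le H$. For $t=0$ this is the choice of the centroid. Suppose that it holds for some $t<H$.

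By (5), $z_k$ has the sign of $r_k^Tw_\varepsilon(t)$. This number is zero for the row of $\ell_t$, by exactness. It is positive for the other active rows by Lemma 4.2(i), and for the passive rows by the choice of $\varepsilon$. So the BP does not stop, and $z^T\hat y\le0$ forces $\hat y$ to be the unit vector belonging to $\ell_t$. By Lemma 2.2 the next point is

$$\bigl(w_\varepsilon(t)+u_\varepsilon(\ell_t)\bigr)^*=w_\varepsilon(t+1)^* . \qquad\square$$

This example relies on entries of $z$ that are exactly zero. For index sets, as opposed to arbitrary weights, a translation of the points removes that degeneracy.

**Theorem 6.2** *Let $\sigma$, $n$ and $H$ be as in Theorem 6.1. For some $m<n$ there is a nonempty open set of $\sigma$-cut-free $m\times n$ matrices of rank $m$ on which Algorithm 1, with any cut test of level $\sigma$, performs at least $H$ iterations. In each of the first $H$ iterations there is an index $k$ such that*

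$$z_k<0,\qquad z_k+z_j>0\quad\text{for all }j\ne k, \tag{12}$$

*so $\{k\}$ is the only admissible set. The open set contains integer matrices.*

**Proof:** Keep $\varepsilon$ and $X_\varepsilon$ from the preceding proof, and put $\zeta_t=w_\varepsilon(t)^*$. By Lemma 4.2(iii) there is a vector $\nu$ such that $\zeta_0$ and all active rows lie in the hyperplane $\nu^Tx=1$. Each $\zeta_t$ is a convex combination of these points, so it lies there too. For $x,x'$ in the hyperplane,

$$(x-\tau\nu)^T(x'-\tau\nu)=x^Tx'-\tau',\qquad\tau'=2\tau-\tau^2\|\nu\|^2, \tag{13}$$

and $\tau'>0$ for small $\tau>0$.

Translate the active rows and the centroid by $-\tau\nu$, and complete them to a frame by Lemma 5.2. This frame tends to $X_\varepsilon$ as $\tau\to0$. By (13), the translation changes all squared norms on the hyperplane by the same constant, so it commutes with the line search. Following the schedule therefore produces the points $\zeta_t-\tau\nu$.

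By (13), the inner product of $\zeta_t-\tau\nu$ with the row of $\ell_t$ equals $-\tau'$. Its inner products with all other rows have positive limits as $\tau\to0$. Thus (12) holds at all times when $\tau$ is small, and the inequalities of Lemma 5.1(iv) persist. Under (12), every $z_j$ with $j\ne k$ exceeds $|z_k|$, so every nonempty set other than $\{k\}$ violates (3). Hence the BP must follow the schedule.

Let $A$ be a matrix of full row rank associated with this frame. Near $A$ the projection matrix depends continuously on the matrix. So do the first $H$ iterates for the fixed sequence of singletons, because the denominators in line 4 are nonzero. Hence (12) holds for all $A'$ in a neighborhood of $A$.

Similarly, if $Ax=0$, $x>0$ and $x_k>\sigma\|x\|_\infty$, then $P_{A'}x$ satisfies the same inequalities for $A'$ near $A$. So these matrices are $\sigma$-cut-free.

The neighborhood contains a rational matrix. Scaling a matrix does not change its null space, so we may enlarge the open set by all positive multiples of its members. It then contains an integer matrix. $\square$

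**Remark 6.3** *One may also stop the BP when $p>0$ or $p=0$. This saves at most the last of the $H$ iterations. In each earlier iteration, the entry of $z$ that is selected next changes from positive to nonpositive, so $p$ has a negative entry.*

**Corollary 6.4** *For every rule that selects admissible index sets, and with either cut in (4), the worst-case number of iterations of Algorithm 1 is $\Theta(n^3)$. The lower bound is attained on feasible systems with integer matrices. If $|K|=O(1)$, the worst-case number of arithmetic operations of its loop is $\Theta(n^4)$, apart from the work spent on selecting $K$.*

**Proof:** With the first cut the BP stops within $4n^3$ iterations for all admissible choices [8, Theorem 4.2]. The second test succeeds whenever the first does [8, inequality (11)]. The lower bound is Theorem 6.2 with $\sigma=\frac12$. For bounded $|K|$, an iteration takes $\Theta(n)$ operations. $\square$

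In particular, the bound $(n-1)(4n-3)$ of [8, Theorem 4.4] is false for every rule for choosing $K$.

## 7 Concluding remarks

Neither of the two modifications in [8] changes the worst-case order of the BP. This remains so if the cuts are computed exactly by linear optimization and the whole sequence of index sets is optimized in advance. Chubanov's Main Algorithm never rescales our systems, so all these iterations occur in its first call of the BP. There is no conflict with the amortized analysis in [3], whose total bound also involves the binary size of $A$.

The results are asymptotic. The constant $c_\sigma$ obtained here is very small, and we have not estimated the size of the integer entries in Theorem 6.2. They say nothing against the large gains on random problems reported in [8].

The proofs use the starting vector $e/n$, the sign condition (3) or its weighted form, and the exact line search. The last assumption cannot be dropped for these systems: in Theorem 6.1 a sufficiently short step towards $\hat y$ would make $z$ positive at once. We therefore claim no lower bound for other step lengths, or for the procedures with away steps or smoothing in [7, 10]. With the uniform start and cuts of a fixed level, a bound $o(n^3)$ requires a change in the step itself or in the condition that admits it.
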